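# How Safe Is the Ternary Compressor? Differential-Coded Optimization Beyond the SNR Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential-coded decentralized gradient descent (DC-DGD) converges when its compressor has a large enough signal-to-noise ratio (SNR). However, the ternary compressor has worst-case SNR of order $1/\sqrt d$ in dimension $d$, so this guarantee requires consensus weights and step-sizes of that order. In this paper, we ask whether the algorithm can sustain such a worst case. We show that: i) for quadratic objectives, a factor $\sqrt{\log d}$ replaces $\sqrt d$ when the network size and the conditioning are polynomial in $d$; ii) the order $1/\sqrt{\log d}$ for the step-size is optimal; iii) the same consensus weights are safe for all smooth non-convex objectives at small step-sizes; and iv) for general smooth convex objectives, the step-size restriction $1/\sqrt d$ cannot be relaxed. Neither the algorithm nor the compressor is modified.

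## I. Introduction

In network-distributed optimization, $N$ nodes minimize a sum of local objectives by exchanging messages with their neighbors. Decentralized gradient descent (DGD) [2] sends a full $d$-dimensional vector in every round. To reduce this cost, Zhang, Liu, Zhu and Bentley [1] introduced DC-DGD, which sends compressed increments.

Let $\alpha$ be the step-size, $L$ the smoothness constant, and $\gamma=1-\lambda_N$, where $\lambda_N$ is the smallest eigenvalue of the consensus matrix. The convergence condition in [1], for an unbiased compressor with SNR $\eta$, is $\gamma+\alpha L<2\eta/(1+\eta)$.

However, this condition is severe for the cheapest compressor tested in [1], the ternary operator of TernGrad [3]. Its worst-case SNR is $2/(\sqrt d-1)$ [4], so the condition becomes
$$\gamma+\alpha L<\frac{4}{1+\sqrt d}.\tag{1}$$
The ternary operator is judged unsafe in [1] because its SNR cannot be controlled. Yet it converged there on one of two test networks, both of which violate (1).

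The input of the compressor is not arbitrary: it is produced by the algorithm, largely from earlier compression noise. This raises our question: *how much of the factor $\sqrt d$ survives in closed loop?* Our results are as follows.

- **Quadratic objectives.** Ternary DC-DGD converges linearly when $\gamma+\alpha L\le 1/(32\sqrt{\ln(3Nd/\mu)})$, where $\mu$ is the smallest nonzero curvature of the DGD Lyapunov function (Theorem 1). This is also new for single-node TernGrad.
- **Non-convex objectives.** The same bound on $\gamma$ suffices for all smooth objectives at small step-sizes, and the total compression noise remains finite (Theorem 2).
- **Matching instabilities.** On any network with $\gamma\le\alpha L$, a least-squares problem diverges once $\alpha L$ exceeds a constant times $1/\sqrt{\ln d}$ (Theorem 3). A smooth convex problem diverges already at order $1/\sqrt d$ (Theorem 4).

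Section II reviews related work. Section III states and proves the convergence results, and Section IV constructs the unstable instances. Section V concludes.

## II. Related Works

*1) SNR-Based Analyses:* The analyses in [1], [4], [5], [6] see a compressor through its worst-case relative variance. Mishchenko *et al.* [4] computed this quantity for the ternary operator and gave the first rates for TernGrad. For one worker and condition number $\kappa$, this approach yields $O(\kappa\sqrt d\log(1/\varepsilon))$ iterations. To our knowledge, no better dependence on $d$ was known for this method, even on quadratics.

*2) Modified Compressors:* The SNR can be raised by sending one scale per block [4], by random rotations [7], or by Kashin representations [8]. These need extra floating-point numbers or a transform of every message. Moniqua [9] combines a max-norm error bound with damped weights and obtains a bit-width independent of $d$. Its range is fixed in advance from a gradient bound, so its error does not vanish at a constant step-size. We study the unmodified ternary operator and do not claim that it outperforms these designs.

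*3) Rounding on a Fixed Grid:* Expanding rounding errors through a linear iteration and applying martingale concentration is standard in load balancing [10] and numerical analysis [11]; see also [12] for quadratic optimization on a fixed grid. We borrow this expansion. In our setting the grid size is the current peak of the signal, so errors feed back into the grid. Martingale concentration then gives a factor $\log d$, and reaching $\sqrt{\log d}$ needs a new argument (Lemmas 1 and 2).

## III. DC-DGD with Peak-Constrained Compressors

### A. Problem Formulation

The goal is to minimize $f(x)=\sum_{i=1}^N f_i(x)$ over $\mathbb R^d$, where every $\nabla f_i$ is $L$-Lipschitz. The consensus matrix $W$ is symmetric, nonnegative and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. We allow $N=1$.

Put $n=Nd$ and $H_0=(I-W)\otimes I_d$. For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^n$, define
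$$F(\mathbf x)=\sum_i f_i(x_i),\qquad L_\alpha(\mathbf x)=\tfrac12\mathbf x^\top H_0\mathbf x+\alpha F(\mathbf x).$$
Up to an immaterial sign convention, DC-DGD is the recursion [1]
$$\mathbf x_0=0,\qquad g_t=\nabla L_\alpha(\mathbf x_t),\qquad \mathbf x_{t+1}=\mathbf x_t-C(g_t),\tag{2}$$
where each node compresses its own block with fresh, independent randomness. We write $\epsilon_t=C(g_t)-g_t$, and $\|\cdot\|$ for the Euclidean or operator norm.

### B. Peak-Constrained Compressors

**Definition 1.** A compressor is *peak-constrained* if, for every $z\in\mathbb R^d$, the entries of $C(z)$ are independent, $\mathbb E\,C(z)=z$, and the $b$-th entry lies between $0$ and $\operatorname{sign}(z_b)\|z\|_\infty$.

**Example 1.** The ternary operator outputs $\operatorname{sign}(z_b)\|z\|_\infty$ with probability $|z_b|/\|z\|_\infty$, and $0$ otherwise. Its multi-anchor version in [1] and the multi-level max-norm quantizers in [6] are also peak-constrained.

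For such a compressor, the noise $\epsilon=C(z)-z$ satisfies
$$\|\epsilon\|_\infty\le\|z\|_\infty,\qquad \mathbb E\|\epsilon\|^2\le\|z\|_\infty\|z\|_1-\|z\|^2.\tag{3}$$
The second inequality is an equality for the ternary operator.

Our results cannot come from one-step descent of $L_\alpha$. For $N=1$, $\nabla^2f=I$ and $g_0=(1,d^{-1/2},\dots,d^{-1/2})$, one ternary step gives $\mathbb E\|g_1\|^2=\Omega(\alpha^2\sqrt d)\|g_0\|^2$.

The intuition concerns peaks instead. If messages have peak $B$ and the loop gain is $h$, Hoeffding's inequality bounds the noise fed back to each entry at scale $\sqrt h\,B$. But symbols have the sign of their input, and small inputs rarely produce a symbol. We will show that the true scale is $hB$, with Gaussian tails. All $n$ entries then stay below $B$ when $h\sqrt{\log n}$ is small.

### C. Main Theoretical Results

In this section $C$ is peak-constrained. For $\mu\in(0,1]$, put
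$$\Lambda=\ln\frac{3n}{\mu},\qquad h=\frac1{32\sqrt\Lambda},\qquad r=\min\Big\{\frac\mu2,\;h^2\sqrt\mu\Big\}.\tag{4}$$

**Theorem 1.** *Let the $f_i$ be quadratic and $L_\alpha$ bounded below. Suppose that $\nabla^2L_\alpha\neq0$ and that its nonzero eigenvalues are at least $\mu$. If $\gamma+\alpha L\le h$, then for all $t$,*
$$\mathbb E\|g_t\|_\infty^2\le 16h^{-2}(1-r)^t\|g_0\|^2 .$$

When $\mu\le4h^4$, the exponent $r=\mu/2$ is within a constant factor of that of uncompressed DGD with the same parameters. For $N=1$, let $\ell=\ln(3d\kappa)$ and take $\alpha L$ to be a small constant times $\ell^{-1/2}$. Then
$$O\big((\kappa\sqrt\ell+\ell^2)\ln(d\ell/\varepsilon)\big)$$
iterations reduce $\mathbb E\|\nabla f\|^2$ by a factor $\varepsilon$, compared with $O(\kappa\sqrt d\ln(1/\varepsilon))$ from the SNR analysis.

Next, we drop convexity. Let $\bar x_t$ be the average of the local copies.

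**Theorem 2.** *Let $N\ge2$, $\gamma\le1$, $\mu=1-\lambda_2$ and $\Delta=\sum_i(f_i(0)-\inf f_i)<\infty$. There is an absolute constant $c>0$ such that either of the conditions*

*(a) $\gamma\le c/\ln(3d)$ and $\alpha L\le c/(\sqrt d+\gamma d)$,*

*(b) $\gamma\le h$ and $\alpha L\le c\mu/(n^2\Lambda^3)$*

*implies $\sum_t\mathbb E\|\epsilon_t\|^2\le\Delta/L$ and $\sum_t\mathbb E\|g_t\|^2<\infty$. If also $\|\nabla f_i\|\le D$ for all $i$ and $\alpha L\le\mu$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{28N\Delta}{\alpha T}+\frac{4\alpha^2L^2N^2D^2}{\mu^2}.$$

To interpret this, damp a fixed matrix $W_0$ with spectral gap $\mu_0$ to $W=I-\omega(I-W_0)$. For small $\varepsilon$, the bound falls below $\varepsilon^2$ after $O(N^2LD\Delta/(\omega\mu_0\varepsilon^3))$ iterations. Condition (1) forces $1/\omega=\Omega(\sqrt d)$. Condition (a) allows $O(\log d)$, and (b) allows $O(\sqrt{\log(3Nd/\mu_0)})$.

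### D. Proofs of the Main Theoretical Results

Both theorems rest on one feedback loop. Let $H\neq0$ be symmetric with $0\preceq H\preceq hI$ and nonzero eigenvalues at least $\mu$. Consider
$$g_t=y_t+p_t,\qquad \epsilon_t=C(g_t)-g_t,\qquad y_{t+1}=(I-H)y_t-H\epsilon_t,\tag{5}$$
where the input $p_t$ may depend on all compressions before step $t$. Put $\rho=1-r$, and note that $\mu\le h\le1/32$.

The first lemma bounds the moment generating function of one symbol by two exponentials of the state.

**Lemma 1.** *For every $\lambda\in\mathbb R$ there is a finite positive measure $\pi_\lambda$ with the following properties.*

*(i) If $|p|\le h$, and $X$ has mean $y+p$ and is supported in $[0,1]$ or in $[-1,0]$, then $\mathbb Ee^{-\lambda(X-p)}\le\int e^{-\xi y}\,\pi_\lambda(d\xi)$.*

*(ii) $\int\exp(-16h\lambda\xi+8h^2\xi^2)\,\pi_\lambda(d\xi)\le1$.*

*Proof.* By reflection, assume $\lambda\ge0$. Put $s=1-e^{-\lambda}$, $\nu=1/(4h)$, $g=y+p$ and $g_-=\max\{-g,0\}$. Convexity and the identity $s+s^2e^\lambda=e^\lambda-1$ give
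$$\mathbb Ee^{-\lambda X}\le1-sg+s^2e^\lambda g_-\le e^{-sg}+\frac{s^2e^\lambda}{e\nu}e^{-\nu g}.$$
Multiply by $e^{\lambda p}$ and use $0\le\lambda-s\le\lambda s$. This proves (i) for the measure with mass $e^{h\lambda s}$ at $s$ and mass $4hs^2e^{(1+h)\lambda-3/4}$ at $\nu$.

In (ii), the first atom contributes $\exp(-15h\lambda s+8h^2s^2)\le e^{-14hs^2}$. The second contributes $4hs^2e^{-(3-h)\lambda-1/4}\le4hs^2$. Finally, $e^{-14x}+4x\le(1+14x)^{-1}+4x\le1$ for $0\le x\le1/8$. ∎

Now take $y_0=0$, fix $B\ge0$, and put $B_t=B\rho^t$. Define a leaky copy of $y$ by
$$\tilde y_0=0,\qquad \tilde y_{t+1}=\rho\big((I-H)\tilde y_t-H\epsilon_t\big).$$
Call time $t$ *calm* if $\|p_t\|_\infty\le hB_t/2$ and
$$\|\tilde y_t\|_\infty\le\tfrac78B_t,\qquad\|y_t-\tilde y_t\|_\infty\le\tfrac h2B_t.\tag{6}$$
At a calm time, $\|g_t\|_\infty\le B_t$. Let $A_t$ be the event that all times before $t$ are calm.

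**Lemma 2.** *For every $t$, $\Pr(A_t\text{ holds and (6) fails at }t)\le\delta:=4ne^{-24\Lambda}$.*

*Proof.* The case $B=0$ is trivial. Otherwise put $z_t=\tilde y_t/B_t$. We claim that
$$\psi_t(v):=\mathbb E\big[e^{\langle v,z_t\rangle}\mathbf 1_{A_t}\big]\le e^{8h\,v^\top Hv}\qquad\text{for all }v\in\mathbb R^n.\tag{7}$$
This is clear at $t=0$. Put $X=C(g_t)/B_t$ and $p'=(g_t-\tilde y_t)/B_t$, so that
$$z_{t+1}=z_t-H(X-p').$$
The event $A_{t+1}\subseteq A_t$ is determined before $X$ is drawn. On it, $\|p'\|_\infty\le h$. Moreover, the entries of $X$ are conditionally independent, have mean $z_t+p'$, and are each supported in $[0,1]$ or $[-1,0]$.

Let $\lambda=Hv$ and $\pi=\bigotimes_b\pi_{\lambda_b}$. By Lemma 1, the induction hypothesis and $\xi^\top H\xi\le h\|\xi\|^2$,
$$\psi_{t+1}(v)\le\int\psi_t(v-\xi)\,\pi(d\xi)\le e^{8hv^\top Hv}\int e^{-16h\langle\lambda,\xi\rangle+8h^2\|\xi\|^2}\pi(d\xi)\le e^{8hv^\top Hv}.$$
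This proves (7). Since $H_{bb}\le h$, Chernoff's bound gives
$$\Pr\big(A_t,\ |z_{t,b}|>7/8\big)\le2e^{-49/(2048h^2)}\le2e^{-24\Lambda}.$$

For the second part of (6), write
$$y_t-\tilde y_t=-\sum_{k<t}(1-\rho^{k+1})H(I-H)^k\epsilon_{t-1-k}.$$
On $A_t$ we may replace each $\epsilon_s$ by $\epsilon_s\mathbf 1_{A_{s+1}}$. Its entries are conditionally independent and centered, and each lies in an interval of length $B_s$.

For a nonzero eigenvalue $\zeta$ of $H$, the inequality $r\le\zeta/2$ gives $(1-\zeta)/\rho\le1-\zeta/2$. Hence
$$\sum_{k\ge0}(\rho^{-k-1}-1)^2\zeta^2(1-\zeta)^{2k}\le\frac{r^2\zeta^2}{\rho^2}\sum_{k\ge0}(k+1)^2\Big(1-\frac\zeta2\Big)^{2k}\le\frac{3r^2}{\zeta}\le3h^4 .$$
So each entry of $y_t-\tilde y_t$ agrees on $A_t$ with a martingale whose squared increment ranges sum to at most $3h^4B_t^2$. By the Azuma–Hoeffding inequality, its magnitude exceeds $hB_t/2$ with probability at most $2e^{-1/(6h^2)}\le 2e^{-24\Lambda}$. A union bound over the $n$ entries finishes the proof. ∎

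We pass to an infinite horizon by restarting the envelope whenever it is violated.

**Lemma 3.** *If $y_0\in\operatorname{range}H$ and $y_0,p_0$ are deterministic, then (5) satisfies*
$$\mathbb E\|g_t\|_\infty^2\le\frac{16}{h^2}\Big[\rho^t(\|y_0\|+\|p_0\|)^2+\frac{36n}{h^2}\sum_{s=1}^t\rho^{t-s}\,\mathbb E\|p_s\|^2\Big].$$

*Proof.* Time $0$ is a restart. At a restart $s$, set $Z_s=\|y_s\|+\|p_s\|$. From then on, regard $y_t-(I-H)^{t-s}y_s$ as the state and $p_t+(I-H)^{t-s}y_s$ as the input, with $B=4Z_s/h$.

The next restart is the first $t>s$ at which $\|p_t\|>\rho^{t-s}Z_s$ or (6) fails for this shifted loop. Between restarts, set $Z_t=\rho Z_{t-1}$.

Since $y_s\in\operatorname{range}H$, the shifted input has norm at most $2Z_t$ until the next restart, so these times are calm. Thus, at all times,
$$\|p_t\|\le Z_t,\qquad\|g_t\|_\infty\le4Z_t/h .$$
It follows that
$$\|y_{t+1}\|\le\|p_t\|+(1+h)\sqrt n\,\|g_t\|_\infty\le5\sqrt n\,\rho Z_t/h.$$
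Therefore, at a restart $t\ge1$, we have $Z_t\le K\max\{\rho Z_{t-1},\|p_t\|\}$ with $K=6\sqrt n/h$.

Put $q_t=\mathbb E[Z_t^2;\ t\text{ is a restart}]$ and $Q_t=\sum_{s\le t}\rho^{2(t-s)}q_s$, so that $\mathbb EZ_t^2\le Q_t$. Conditioning on the history at the previous restart and applying Lemma 2,
$$q_t\le K^2\,\mathbb E\|p_t\|^2+\delta K^2\rho^2Q_{t-1}.$$
Since $r\ge h^2\mu$ and $\Lambda\ge1$, we have $\delta K^2/r\le2^{24}\Lambda^2e^{-22\Lambda}\le1$. Consequently
$$Q_t\le\rho^2(1+r)Q_{t-1}+K^2\,\mathbb E\|p_t\|^2\le\rho Q_{t-1}+K^2\,\mathbb E\|p_t\|^2 .$$
Unrolling this recursion proves the lemma. ∎

*Proof of Theorem 1.* Let $H=\nabla^2L_\alpha$. Lower boundedness gives $H\succeq0$ and $g_0\in\operatorname{range}H$. Also, $\|H\|\le\gamma+\alpha L\le h$. By (2), $g_{t+1}=(I-H)g_t-H\epsilon_t$. Apply Lemma 3 with $p_t=0$. ∎

*Proof of Theorem 2.* Put $\tau=\alpha L$. For small $c$, we have $\gamma+\tau\le1$. Define
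$$y_t=-\sum_{k<t}H_0(I-H_0)^k\epsilon_{t-1-k},\qquad p_t=g_t-y_t,$$
which is (5) with $H=H_0$. Fix $T$, and write $S_z=\sum_{t<T}\mathbb E\|z_t\|^2$ for any sequence $z$. All such sums below are finite. Orthogonality of martingale differences gives $S_y\le\gamma S_\epsilon$, and hence
$$S_g\le2S_p+2\gamma S_\epsilon.\tag{8}$$

*Step 1: Bounding the input.* We use a virtual iterate, as in analyses of error feedback [13]. Let
$$e_0=0,\qquad e_{t+1}=(1-\tau)(I-H_0)e_t-\epsilon_t,\qquad u_t=\mathbf x_t-e_t .$$
Then $S_e\le S_\epsilon/\tau$, and $u_{t+1}=u_t-\nabla L_\alpha(u_t)+w_t$, where
$$w_t=\tau(I-H_0)e_t-\alpha\big(\nabla F(\mathbf x_t)-\nabla F(u_t)\big),\qquad\|w_t\|\le2\tau\|e_t\|.$$
Since $\nabla L_\alpha$ is $1$-Lipschitz,
$$L_\alpha(u_{t+1})\le L_\alpha(u_t)-\tfrac12\|\nabla L_\alpha(u_t)\|^2+\tfrac12\|w_t\|^2.$$
Summing gives $\sum_{t<T}\mathbb E\|\nabla L_\alpha(u_t)\|^2\le2\alpha\Delta+4\tau S_\epsilon$. Next,
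$$p_t=\nabla L_\alpha(u_t)+\alpha\big(\nabla F(\mathbf x_t)-\nabla F(u_t)\big)+\sum_{k<t}\big(1-(1-\tau)^k\big)H_0(I-H_0)^k\epsilon_{t-1-k}.$$
The second term has total mean square at most $\tau S_\epsilon$. In the third, the coefficient vanishes for $k=0$ and has norm at most $\min\{\tau,1/k\}$ otherwise. Its total mean square is therefore at most $2\tau S_\epsilon$. Thus
$$S_p\le6\alpha\Delta+21\tau S_\epsilon.\tag{9}$$

*Step 2: Bounding the noise.* We show that $S_\epsilon\le\Gamma S_p$ with $42\tau\Gamma\le1$. Under (b), this follows from (3) and Lemma 3, with $\Gamma=576n^2/(h^4r)=O(n^2\Lambda^3/\mu)$.

Under (a), we use Nemirovski's inequality: martingale differences $X_k\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_kX_k\Big\|_\infty^2\le2e\ln(3d)\sum_k\mathbb E\|X_k\|_\infty^2 .$$
It follows from the $(q-1)$-smoothness of $\frac12\|\cdot\|_q^2$ with $q=2\ln(3d)$; see [14].

Let $R=\sum_{t<T}\sum_i\mathbb E\|g_{i,t}\|_\infty^2$. Apply the inequality to each block of $y_t$, ordering the noise by time and node. Since $\sum_{k,i}[(I-W)W^k]_{ij}^2\le\gamma$ for every $j$, (3) gives
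$$R\le2S_p+4e\ln(3d)\,\gamma R.$$
Hence $R\le4S_p$ for small $c$. By (3), Cauchy–Schwarz and (8),
$$S_\epsilon^2\le dRS_g\le8dS_p^2+8\gamma d\,S_pS_\epsilon .$$
So $\Gamma=\sqrt{8d}+8\gamma d$ works.

*Step 3: Conclusion.* By (9), $S_p\le12\alpha\Delta$ and $S_\epsilon\le\Delta/L$, uniformly in $T$. With (8), this proves the first two claims.

The blocks of $y_t$ sum to zero, so $\sum_ip_{i,t}=\alpha\sum_i\nabla f_i(x_{i,t})$. Thus
$$\sum_{t<T}\mathbb E\Big\|\sum_i\nabla f_i(x_{i,t})\Big\|^2\le12N\Delta/\alpha .$$
On the orthogonal complement of the consensus subspace, $I-H_0$ has norm $1-\mu$. Unrolling (2) there gives
$$\sum_{t<T}\mathbb E\|\mathbf x_t-\mathbf 1\otimes\bar x_t\|^2\le2T\alpha^2ND^2/\mu^2+2S_\epsilon/\mu .$$
The last claim follows from $\alpha L\le\mu$ and
$$\|\nabla f(\bar x_t)\|^2\le2\Big\|\sum_i\nabla f_i(x_{i,t})\Big\|^2+2NL^2\|\mathbf x_t-\mathbf 1\otimes\bar x_t\|^2.\qquad∎$$

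## IV. Unstable Instances for the Ternary Compressor

In this section $C$ is the ternary operator.

**Theorem 3.** *Fix $N\ge1$, and let $d$ be a sufficiently large power of two. Let $2^{14}/\sqrt{\ln d}\le\alpha\le1/2$, and let $W$ be any consensus matrix with $\gamma\le\alpha$. There is a least-squares objective $f_1=\dots=f_N$ with $L=1$ and $g_0\ne0$ such that, for every $T$,*
$$\Pr\Big(\|g_t\|\ge\tfrac14(1+7\alpha)^t\|g_0\|\ \text{ for all }t\le T\Big)\ge\big(1-e^{-d^{1/12}}\big)^T .$$
*In particular, $\mathbb E\|g_t\|^2\to\infty$.*

The nonzero curvatures of $L_\alpha$ in this instance are at least $\min\{\alpha,1-\lambda_2\}$, or $\alpha$ if $N=1$. So on any fixed network, damped by a small multiple of $1/\sqrt{\log d}$, Theorems 1 and 3 place the critical step-size at $\Theta(1/\sqrt{\log d})$.

**Theorem 4.** *There is an absolute constant $K_0$ with the following property. For $N=1$ and all large odd $d$, there is a convex $f\ge0$ with $L=1$ and $g_0\neq0$ such that $\mathbb E\|g_t\|\ge(1+\alpha)^t\|g_0\|$ for all $t$, whenever $K_0/\sqrt d\le\alpha\le1$.*

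Thus Theorem 1 does not extend to smooth convex objectives. For them, (1) has the right order in $\alpha L$.

Let $G$ denote a standard Gaussian variable. We use three known results.

- **Mean central limit theorem [15].** Let $S$ be a sum of independent centered variables bounded by $M$, with total variance $s^2$. Then $|\mathbb E\phi(S)-\mathbb E\phi(sG)|\le M$ for every $1$-Lipschitz $\phi$.
- **Talagrand's inequality [16].** Let $X$ have independent entries bounded by $M$, and let $\phi$ be convex and $1$-Lipschitz. Then $\Pr(|\phi(X)-\mathbb E\phi(X)|\ge uM)\le c_1e^{-c_2u^2}$, with absolute constants $c_1,c_2>0$.
- **Kashin's theorem [17].** There is $c_0\in(0,1]$ such that, for every even $m$, some subspace $E\subset\mathbb R^m$ of dimension $m/2$ satisfies $\|z\|_1\ge c_0\sqrt m\|z\|$ for all $z\in E\cup E^\perp$.

### A. A Least-Squares Instance

The idea is to keep the differential at least as spread out as a Gaussian vector, on which the ternary SNR has order $1/\sqrt{\log d}$.

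Let $U$ be the symmetric orthogonal Hadamard matrix with entries $\pm d^{-1/2}$, and let $P=(I+U)/2$, an orthogonal projector. For $z\in\mathbb R^n$, $a\in\mathbb R^{2N}$ and $w\in\mathbb R^d$, define
$$z[a]=\sum_{i=1}^N(a_iz_i+a_{N+i}Uz_i),\qquad |z|_*=\max_i\max\{\|z_i\|_\infty,\|Uz_i\|_\infty\},$$
$$\Psi_w(\theta)=\frac1d\sum_b\max\{|w_b|,|\theta|\}=\frac1{2d}\sum_b\big(|w_b-\theta|+|w_b+\theta|\big).$$

**Lemma 4.** *Fix $N$ and let $d$ be large. Let $\|z\|_\infty\le M$, and let $\epsilon\in\mathbb R^n$ have independent centered entries bounded by $M$. Put $v_i=\mathbb E\|\epsilon_i\|^2/d$ and $V=\operatorname{diag}(0,\dots,0,v_1,\dots,v_N)\in\mathbb R^{2N\times2N}$. With probability at least $1-\frac12e^{-d^{1/12}}$, both of the following hold.*

*(i) For all $\theta\in\mathbb R$ and all $\|a\|,\|k\|\le1$,*
$$\Psi_{z[a]+\epsilon[k]}(\theta)\ge\mathbb E_G\Psi_{z[a]}\big(\theta+\sqrt{k^\top Vk}\,G\big)-Md^{-3/8}.$$

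*(ii) $|\epsilon|_*\le M+d^{1/20}\sqrt{\operatorname{tr}V}$.*

*Proof.* Scale to $M=1$, and fix $a,k,\theta$. In the $b$-th entry of $\epsilon[k]$, delete all terms involving $\epsilon_{1,b},\dots,\epsilon_{N,b}$. By Jensen's inequality, this cannot increase the expectation of the left side of (i).

What remains is within $\sqrt{N/d}$ of $\sum_ik_{N+i}(U\epsilon_i)_b$. This sum has variance $k^\top Vk$ and independent terms bounded by $d^{-1/2}$. The mean central limit theorem and the symmetry of $G$ give (i) in expectation, with error $O_N(d^{-1/2})$.

The left side is convex and $\sqrt{2/d}$-Lipschitz in $\epsilon$. It therefore deviates from its mean by $d^{-3/8}/2$ with probability $e^{-\Omega(d^{1/4})}$.

For $|\theta|\ge d$, the left side equals $|\theta|$ and the right side is $1$-Lipschitz in $\theta$, so it suffices to treat $|\theta|\le d$. Both sides are $O_N(1)$-Lipschitz in $(a,k,\theta)$. A union bound over a net of mesh $1/d$, which has $d^{O(N)}$ points, proves (i).

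By Bernstein's inequality, each entry of $U\epsilon_i$ exceeds $1+d^{1/20}\sqrt{v_i}$ in magnitude with probability at most $2e^{-d^{1/10}/4}$. This proves (ii). ∎

*Proof of Theorem 3.* We take $f_i(x)=\frac12\|Px+w/\alpha\|^2$, with $w\in\operatorname{range}P$ chosen in Step 3. The Hessian $H$ of $L_\alpha$ satisfies $(Hz)[a]=z[Ja]$, where
$$J=\begin{pmatrix}I-W+\frac\alpha2I&\frac\alpha2I\\[2pt]\frac\alpha2I&I-W+\frac\alpha2I\end{pmatrix}.$$
Both $H$ and $J$ have spectrum in $[0,2\alpha]\subseteq[0,1]$. Each column of $J$ has $\ell_1$-norm at most $3\alpha$.

Call $g$ *spread at scale* $\sigma>0$ if there is a $2N\times2N$ matrix $\Sigma\succeq0$ with $\sum_{i\le N}\Sigma_{ii}=\sigma^2$ such that
$$\Psi_{g[a]}(\theta)\ge\mathbb E\big|\theta+\sqrt{a^\top\Sigma a}\,G\big|-d^{-1/8}\sigma\qquad\text{for all }\theta\text{ and }\|a\|\le1,\tag{10}$$
$$\operatorname{tr}\Sigma\le32\sigma^2,\qquad\|g\|\le8\sigma\sqrt d,\qquad|g|_*\le d^{1/8}\sigma.\tag{11}$$

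*Step 1: Spread vectors are noisy.* Consider the nodes with $s_i^2:=\Sigma_{ii}\ge\sigma^2/(2N)$. Their values $s_i^2$ sum to at least $\sigma^2/2$. For such a node, apply (10) with $a$ the $i$-th basis vector.

Taking $\theta=0$ gives $\|g_i\|_1\ge\frac34s_id$. Taking $\theta=\|g_i\|_\infty$ gives
$$2\,\mathbb E\big(G-\|g_i\|_\infty/s_i\big)_+\le\sqrt{2N}\,d^{-1/8}.$$
Since $\mathbb E(G-\frac13\sqrt{\ln d})_+=d^{-1/18+o(1)}$, we get $\|g_i\|_\infty\ge\frac13s_i\sqrt{\ln d}$.

The $\ell_1$ bounds imply $\|g\|\ge\sigma\sqrt d/2$. By the equality in (3), the ternary noise $\epsilon$ of $g$ satisfies
$$v:=\frac{\mathbb E\|\epsilon\|^2}{d}\ge\Big(\frac{\sqrt{\ln d}}8-64\Big)\sigma^2\ge\frac{\sqrt{\ln d}}{10}\sigma^2\ge\frac{1024\,\sigma^2}{\alpha}.\tag{12}$$

*Step 2: Spread is preserved at a larger scale.* Let $g'=(I-H)g-H\epsilon$, so that $g'[a]=g[(I-J)a]-\epsilon[Ja]$. With $V$ as in Lemma 4, put
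$$\Sigma'=(I-J)\Sigma(I-J)+JVJ,\qquad\sigma'^2=\sum_{i\le N}\Sigma'_{ii}.$$
By (11) and (12),
$$\sigma'^2\ge\sigma^2-4\alpha\operatorname{tr}\Sigma+\frac{\alpha^2v}4\ge\sigma^2+\frac{\alpha^2v}8\ge(1+7\alpha)^2\sigma^2 .\tag{13}$$
Apply Lemma 4 with $M=d^{1/8}\sigma$. We check the four requirements for $g'$.

- By (i) and (10), the vector $g'$ satisfies (10) for $\Sigma'$, with error $(d^{-1/8}+d^{-1/4})\sigma\le d^{-1/8}\sigma'$.
- By (13), $\operatorname{tr}\Sigma'\le32\sigma^2+4\alpha^2v\le32\sigma'^2$.
- By (13), $\mathbb E\|g'\|^2/d\le64\sigma^2+4\alpha^2v\le32(\sigma^2+\sigma'^2)\le64(1-\alpha/2)\sigma'^2$. As $\|g'\|$ is convex and $1$-Lipschitz in $\epsilon$, Talagrand's inequality gives $\|g'\|\le8\sigma'\sqrt d$, except with probability $e^{-\Omega(\sqrt d)}$.
- By (ii) and (13),
$$|g'|_*\le(1+6\alpha)d^{1/8}\sigma+3\alpha d^{1/20}\sqrt v\le\big(1-\tfrac\alpha5\big)d^{1/8}\sigma'+9d^{1/20}\sigma'\le d^{1/8}\sigma'.$$

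So $g'$ is spread at scale $\sigma'\ge(1+7\alpha)\sigma$ with probability at least $1-e^{-d^{1/12}}$.

*Step 3: Initialization.* Apply Lemma 4 with $z=0$ and independent random signs. Fix an outcome satisfying (i) and (ii), and let $w=P\epsilon_1$. Then $Uw=w$, $\|w\|\le\sqrt d$, $\|w\|_\infty=O_N(d^{1/20})$, and
$$\Psi_w(\theta)\ge\mathbb E|\theta+G/2|-d^{-3/8}.$$
The initial gradient $g_0=(w,\dots,w)$ has $g_0[a]=(\mathbf 1^\top a)w$. It is therefore spread with $\Sigma=\mathbf 1\mathbf 1^\top/4$ and $\sigma_0=\sqrt N/2$, and $\|g_0\|\le2\sigma_0\sqrt d$. Iterating Step 2 and using $\|g_t\|\ge\sigma_t\sqrt d/2$ proves the theorem. ∎

### B. A Smooth Convex Instance

A nonlinear gradient can collect the noise of all entries into one peak, which recreates the worst-case input.

*Proof of Theorem 4.* Let $m=d-1$, and let $P$ now be the orthogonal projector onto Kashin's subspace $E$. If $z$ has at most $c_0^2m/4$ nonzero entries, then
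$$c_0\sqrt m\,(\|z\|-\|Pz\|)\le\|z-Pz\|_1\le\tfrac{c_0}2\sqrt m\|z\|+\sqrt m\|Pz\|.$$
Hence, for such $z$,
$$\|Pz\|\ge c_0\|z\|/4.\tag{14}$$

Fix $0\ne w_0\in E$. For $(\xi,y)\in\mathbb R\times\mathbb R^m$, write $w=Py+w_0$ and $u=(\xi+\|w\|)_+$. Let $f$ be half the squared distance to the closed convex set $\{\xi+\|w\|\le0\}$. It is convex and has a $1$-Lipschitz gradient.

For $\xi\le0$ we have $f=u^2/4$. If also $u>0$, then $\nabla f=\frac u2(1,\hat w)$ with $\hat w=w/\|w\|$. The first entry is the peak, so with $k=\alpha u/2$, one step gives
$$\xi'=\xi-k,\qquad w'=w-kPz,$$
where, independently, $z_b=\operatorname{sign}(w_b)$ with probability $|\hat w_b|$ and $z_b=0$ otherwise. In particular, $\xi\le0$ throughout.

Put $X=\langle\hat w,z\rangle\ge0$ and $Z=(\|Pz\|^2-X^2)^{1/2}$. Then $\mathbb EX=1$, and $\|z\|^2$ is a sum of independent Bernoulli variables with mean in $[c_0\sqrt m,\sqrt m]$. By Markov's inequality, Chebyshev's inequality and (14), for large $m$ we have $Z^2\ge c_0^3\sqrt m/64$ with probability at least $1/2$.

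Since $x\mapsto\sqrt{x^2+k^2Z^2}-x$ is nonincreasing,
$$\|w'\|=\sqrt{(\|w\|-kX)^2+k^2Z^2}\ge\|w\|-kX+\tfrac13\min\{k^2Z^2/\|w\|,\ kZ\}.$$

Let $\Phi=(2\xi+\|w\|)_+\le u$. If $\Phi>0$, then $u>\|w\|/2$, so $k/\|w\|>\alpha/4$. For large $K_0$ and $d$, the last term above is then at least $10k$ with probability at least $1/2$. Therefore
$$\mathbb E\Phi'\ge\Phi-2k-k+5k=\Phi+\alpha u\ge(1+\alpha)\Phi .$$
The bound $\mathbb E\Phi'\ge(1+\alpha)\Phi$ is trivial when $\Phi=0$. Since $\Phi_0=u_0$ and $\|g_t\|=\alpha u_t/\sqrt2$, the theorem follows. ∎

## V. Conclusion

In this paper, we studied how much of the ternary compressor's worst-case noise DC-DGD can sustain. On polynomially conditioned quadratics, the safe step-size has order exactly $1/\sqrt{\log d}$. On general smooth convex objectives, it has order $1/\sqrt d$, already for one node. In both cases, and without convexity, the consensus weights need only square-root-logarithmic damping once the step-size is small enough.

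The constants are not optimized, and the results do not account quantitatively for the $57$-dimensional experiments in [1]. Theorem 3 also requires $\alpha L\ge\gamma$. We have not shown that any dimension-dependent damping is necessary when $\alpha L\ll\gamma$.
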